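# The price of a curvature bound in weighted anisotropic shortest-path problems: sharp rates and a gap in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the optimal cost of a weighted anisotropic shortest-path problem can increase when the curvature of the path is bounded by a large constant $A$. We work in $\mathbb R^n$ without obstacles. The cost-weighting is twice continuously differentiable, has bounded derivatives, and lies between two positive constants.

We show that the increase is $O(A^{-2}+(\beta/A)^{2/3})$, where $\beta$ measures how far the cost-weighting is from being convex in the direction of motion. The bound is sharp in both parameters, and nothing is assumed about the optimal paths.

In the plane there is also a gap: for each pair of endpoints, the increase is either at least of order $A^{-1}$ or at most of order $A^{-2}$. The exponents that occur form exactly the set $[2/3,1]\cup[2,\infty)$ in the plane, and exactly $[2/3,\infty)$ in every higher dimension.

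## 1 Introduction

Fix two points $x_i,x_f\in\mathbb R^n$, $n\ge2$, with $0<\|x_f-x_i\|\le D$, and let $\mathcal V$ be the sphere of unit vectors, which we call *headings*. Let $\mathcal P$ be the set of continuous, piecewise $C^2$, unit-speed paths $\rho:[0,T]\to\mathbb R^n$ from $x_i$ to $x_f$, with $T$ free. A cost-weighting $\ell$ assigns to each path the cost
$$J[\rho]:=\int_0^T\ell(\rho(t),\dot\rho(t))\,dt .$$
We write $\mathcal P_A$ for the set of $C^2$ paths in $\mathcal P$ with $\|\ddot\rho\|\le A$.

Kim and Hespanha [10] approximate the minimization of $J$ by a search on a finite graph, in order to route unmanned air vehicles (UAVs) past radars. Their problem is posed over $\mathcal P$, but their guarantee [10, Theorem 1] compares the graph with the best path in $\mathcal P_A$. The two benchmarks can differ for every $A$. When a radar signature makes the direct heading expensive, it pays to zigzag, and the zigzags may have to become arbitrarily fine. This suggests the following question.

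**Problem 1 (Price of curvature).** With $J^*:=\inf_{\rho\in\mathcal P}J[\rho]$, find the possible rates of decay of
$$\Gamma(A):=\inf_{\rho\in\mathcal P_A}J[\rho]-J^*$$
as $A\to\infty$. □

We extend $\ell(x,\cdot)$ to $\mathbb R^n$ by positive homogeneity of degree one. Throughout, $\ell$ is $C^2$ for $v\neq0$, and for some $G\ge1$
$$G^{-1}\le\ell\le G,\qquad\|\nabla\ell\|\le G,\qquad\|\nabla^2\ell\|\le G\qquad\text{on }\mathbb R^n\times\mathcal V.\tag{1}$$
Confining the paths to a region, as in [10], changes nothing if the region contains the ball of radius $G^2D$ around $x_i$.

Let $L(x,\cdot)$ be the largest convex function below $\ell(x,\cdot)$. The *convexity defect* of $\ell$ is
$$\beta:=\sup_{x\in\mathbb R^n,\,v\in\mathcal V}\big(\ell(x,v)-L(x,v)\big).$$

In Section 3 we prove that $\Gamma(A)\le C(A^{-2}+(\beta/A)^{2/3})$. In Section 4 we prove that in the plane, for any fixed endpoints, $\liminf A\,\Gamma(A)=0$ already forces $\Gamma(A)\le CA^{-2}$. Section 5 shows that these are the only restrictions on the exponent. In particular, a $C^\infty$ cost in $\mathbb R^3$ can have price of order $A^{-4/3}$, which is impossible in $\mathbb R^2$. Section 6 applies the upper bound to groups of UAVs.

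## 2 Related work

Shortest paths of bounded curvature go back to Dubins [9]. Dolinskaya and Maggiar [8] describe them for planar costs that depend only on the heading. Arias-Castro and Le Gouic [4] study curvature-constrained distances on surfaces and their approximation by graphs. For Zermelo navigation in a $C^2$ wind slower than the aircraft, Borndörfer et al. [5] bound the curvature of minimizers, so that $\Gamma(A)=0$ for large $A$. Such a bound relies on strong convexity and is false under (1) alone.

The exponent $2/3$ is familiar from singularly perturbed double-well functionals, as in Müller [12] and Alberti and Müller [3]. Our zigzag example uses their balance between the number of turns and the size of the excursions. What we add is that no cost satisfying (1) is worse.

In optimal control, Caponigro et al. [6] regularize chattering by a total-variation penalty. They obtain rates under assumptions on controllability and on the switching times of the optimal control. Veliov [13] obtains errors of better than first order for piecewise constant controls, under additional conditions on the system. We know of no earlier general rate for Problem 1, and of no earlier form of the planar gap.

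Our tools have classical sources. Relaxed paths are due to Young [14], and comparing two paths through the loops they enclose is in the spirit of Miele [11]. The link between the index of the second variation and the rotation of a Lagrangian plane is developed by Agrachev and Gamkrelidze [1], and recently by Agrachev and Motta [2]. Rotation is also used to control curvature in the work of Chaidez and Edtmair [7] on convex hypersurfaces. Lemma 2 is a quantitative form of this link that holds for any relaxed minimizer.

## 3 An upper bound in every dimension

Outside Section 5, $C$ denotes constants that depend only on $n$, $G$ and $D$.

**Theorem 1.** *Under (1), for every $A>0$,*
$$\Gamma(A)\le C\big(A^{-2}+(\beta/A)^{2/3}\big).$$

The infimum $J^*$ need not be attained in $\mathcal P$, so we enlarge the class of paths. A *generalized path* starting at $y$ is a signed measure $\sigma=\sigma_t\,dt$ on $[0,T]\times\mathcal V$, where the $\sigma_t$ have uniformly bounded total variation. Its *mass* is the total variation of $\sigma$. Its trajectory and cost are
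$$x_\sigma(t):=y+\int_{s\le t}v\,d\sigma(s,v),\qquad J[\sigma]:=\int\ell(x_\sigma(t),v)\,d\sigma(t,v).$$
Costs add under concatenation. The *reverse* of $\sigma$, obtained by reversing time and changing sign, retraces the trajectory and has cost $-J[\sigma]$.

A *relaxed path* is a nonnegative generalized path from $x_i$ to $x_f$. It is *optimal* if each $\sigma_t$ is a probability measure and $J[\sigma]=J^*$. It is *ordinary* if each $\sigma_t$ is a Dirac measure.

The proof of Theorem 1 rests on three lemmas, which are proved in the Appendix.

**Lemma 1.** *Every relaxed path costs at least $J^*$, and an optimal one exists. Let $\sigma^*$ be optimal, with trajectory $\rho$ and support $\Sigma\subset[0,T]\times\mathcal V$. Then $T\le G^2D$, and there is a Lipschitz function $p$ with $\dot p(t)=\int\nabla_x\ell(\rho(t),v)\,d\sigma^*_t(v)$ such that*
$$g(t,v):=\ell(\rho(t),v)-\langle p(t),v\rangle$$
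*is nonnegative everywhere and vanishes on $\Sigma$. If $v\in\mathcal V$ and $g(t,v)=0$, then $p(t)=\nabla_v\ell(\rho(t),v)$ and, with $c_0:=1/(2G^2)$,*
$$\langle p(s),v\rangle\ge c_0\|p(s)\|>0\qquad\text{whenever }|s-t|\le c_0.\tag{2}$$

Keep this notation, and define
$$W(t):=\int_{s>t}\nabla_x^2\ell(\rho(s),w)\,d\sigma^*(s,w),\qquad b(t,v):=\nabla_x\ell(\rho(t),v)+W(t)v .$$

**Lemma 2.** *Let $(s_1,v_1),\dots,(s_k,v_k)\in\Sigma$ with $s_1<\dots<s_k$, and let $\epsilon>0$. There are real symmetric matrices $S_1,\dots,S_k$ such that, with $R_j:=(S_j-\mathrm iI)^{-1}$,*
$$\sum_{j}\|S_jv_j-b(s_j,v_j)\|\le\epsilon,\qquad\sum_{j<k}\|R_{j+1}-R_j\|\le8n .$$

We next build a smooth path close to $\rho$. Take $h,\lambda>0$ with
$$h\le T,\qquad 2h\le\lambda\le c_0^2/6.\tag{3}$$
Split $[0,T]$ into $N:=\lceil T/\lambda\rceil$ equal intervals $I_j=[t_{j-1},t_j]$. Their length lies in $[h,\lambda]$, and $N\lambda\le C$. Let $I_j^+$ be the union of $I_j$ and its neighbors, and put
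$$\mathcal V_j:=\{v:(t,v)\in\Sigma\text{ for some }t\in I_j^+\}.$$

By Carathéodory's theorem there is a unit-speed polygon $\pi:[0,T]\to\mathbb R^n$ with $\pi(t_j)=\rho(t_j)$ that has at most $n+1$ segments on each $I_j$, all with headings taken from $\Sigma$ over $I_j$. Extend $\pi$ beyond its endpoints by point reflection in them. Convolve it with a fixed smooth, even probability kernel, rescaled to $[-h,h]$, and call the result $\bar\pi$.

The curve $\bar\pi$ joins $x_i$ to $x_f$. For $t\in I_j$ its velocity is the mean of a probability measure $\nu_t$ on $\mathcal V_j$, namely the distribution of $\dot\pi$ under the kernel. Its speed is at least $c_0$ by (2), and its acceleration is at most $C/h$. Hence its curvature is at most $C/h$.

The effect of exchanging the order of two headings is measured by
$$B_t(v,w):=\langle\nabla_x\ell(\rho(t),w),v\rangle-\langle\nabla_x\ell(\rho(t),v),w\rangle .$$
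Define
$$\omega_j(z):=\max_{w\in\mathcal V_j}|B_{t_j}(w,z)|,\qquad\Omega_j:=\max_{z\in\mathcal V_j}\omega_j(z).$$
Finally, let $\mathcal Z_j\supset\mathcal V_j$ be the set of headings $z$ that are nonnegative combinations of elements of $\mathcal V_j$ and satisfy $g(t,z)=0$ for some $t\in I_j^+$.

**Lemma 3.** *We have $\sum_j\Omega_j\le C$. Moreover, for each $j$ let $\sigma^j$ be a nonnegative generalized path from $\bar\pi(t_{j-1})$ to $\bar\pi(t_j)$, with mass at most $\lambda/c_0$ and headings in $\mathcal Z_j$. Then*
$$\sum_jJ[\sigma^j]\le J^*+C\lambda^2+C\lambda\sum_j\int\omega_j(v)\,d\sigma^j.\tag{4}$$

*Proof of Theorem 1.* The straight segment gives $\Gamma(A)\le GD$, so we may assume that $A$ is large. Put $h:=C_1/A$, with $C_1$ large enough for the curvature of $\bar\pi$ to be at most $A$, and put $\lambda:=2h+(\beta h)^{1/3}$.

If $\nu$ is a probability measure on $\mathcal V$ with mean $\bar v$, Jensen's inequality for $L$ gives
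$$\ell(x,\bar v)\le\int\ell(x,v)\,d\nu(v)+\beta.\tag{5}$$
When $T<h$, we freeze $x$ at $x_i$ and apply (5) to the overall distribution of headings in $\sigma^*$. This shows that the straight segment costs at most $J^*+\beta h+Ch^2$, which suffices.

When $T\ge h$, condition (3) holds. Apply Lemma 3 with $\sigma^j:=\nu_t\,dt$ on $I_j$. Since $\int\omega_j\,d\sigma^j\le\lambda\Omega_j$, we get
$$\int_0^T\!\!\int\ell(\bar\pi(t),v)\,d\nu_t(v)\,dt\le J^*+C\lambda^2 .$$
The measure $\nu_t$ is a Dirac measure unless $t$ is within $h$ of one of the at most $(n+1)N$ corner times of $\pi$. At those times we use (5). By homogeneity, the arclength parametrization of $\bar\pi$ costs at most
$$J^*+C\lambda^2+2(n+1)N\beta h\le J^*+C(\lambda^2+\beta h/\lambda)\le J^*+C\big(h^2+(\beta h)^{2/3}\big).\qquad\blacksquare$$

Lemma 2 enters only through the bound $\sum_j\Omega_j\le C$. With the trivial bound $\Omega_j\le C$ in its place, the same construction gives only $O(A^{-1}+(\beta/A)^{1/2})$.

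## 4 The gap in the plane

In this section $n=2$. We say that an optimal relaxed path *turns freely* if the following holds. Whenever $(s,v),(t,w)\in\Sigma$ with $0\le t-s\le c_0^2$, and $z$ is a nonnegative combination of $v$ and $w$, there is a time $r\in[s,t]$ with $g(r,z)=0$. In words, each intermediate heading is optimal at some intermediate time.

**Theorem 2.** *Let $n=2$ and assume (1). There is a constant $C=C(G,D)$ such that, for each pair of endpoints, the following are equivalent:*

*(a) $\liminf_{A\to\infty}A\,\Gamma(A)=0$;*

*(b) some ordinary optimal relaxed path turns freely;*

*(c) $\Gamma(A)\le CA^{-2}$ for all $A>0$.*

A path as in (b) may have infinitely many corners, and an intermediate heading may be optimal for one instant only. Rounding a single corner can then cost order $A^{-2}$, so the difficulty is to sum these costs. We use two more lemmas, also proved in the Appendix.

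**Lemma 4.** *Statement (a) implies statement (b).*

A *chart* is a compact interval $E\subset[0,T]$ of length at most $c_0^2$, together with orthonormal coordinates whose first axis points along $p(s)$ for some $s\in E$. By (2), the headings of $\Sigma$ over $E$ have $v_1\ge c_0$, so they are described by their slopes $v_2/v_1$. When $I_j^+\subset E$, let $K_j=[\xi_j^-,\xi_j^+]$ be the smallest interval containing the slopes of $\mathcal V_j$.

**Lemma 5.** *If $\sigma^*$ is ordinary, optimal, and turns freely, then in every chart*
$$\sum_{j:\,I_j^+\subset E}\ \int_{K_j}\omega_j\big((1,\xi)\big)\,d\xi\le C .$$

*Proof of Theorem 2.* Clearly (c) implies (a). By Lemma 4 it remains to derive (c) from (b). Let $\sigma^*$ be as in (b). We may assume that $A$ is large, and we put $h:=C_1/A$ and $\lambda:=2h$, with $C_1$ large.

Suppose first that $T<h$. The chord $w:=x_f-x_i$ is a nonnegative combination of two headings of $\Sigma$, so $g(r,w)=0$ for some $r$. Thus
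$$\ell(\rho(r),w)=\langle p(r),w\rangle\le\int\ell(\rho(r),v)\,d\sigma^*,$$
and the straight segment costs at most $J^*+Ch^2$.

Now let $T\ge h$. Choose at most $C$ charts so that every $I_j^+$ lies in one of them, and assign such a chart to each $j$. In it, the arc $\bar\pi(I_j)$ is a graph over an interval $[a,a']$ of length at most $\lambda$. Its slope $\bar\xi$ takes values in $K_j$ and is $\Lambda$-Lipschitz, with $\Lambda:=C/h$.

We replace this arc by one that either follows a heading of $\mathcal V_j$ or changes slope at the full rate $\Lambda$. Define
$$\xi^{\rm up}(s):=\min\{\xi_j^+,\ \bar\xi(a)+\Lambda(s-a),\ \bar\xi(a')+\Lambda(a'-s)\},$$
$$\xi^{\rm low}(s):=\max\{\xi_j^-,\ \bar\xi(a)-\Lambda(s-a),\ \bar\xi(a')-\Lambda(a'-s)\}.$$
Then $\xi^{\rm low}\le\bar\xi\le\xi^{\rm up}$, with equality at $a$ and $a'$. As $\theta$ runs through $\mathbb R$, the function
$$\xi_\theta(s):=\max\big\{\xi^{\rm low}(s),\ \min\{\xi^{\rm up}(s),\ \Lambda s+\theta\}\big\}$$
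moves continuously from $\xi^{\rm low}$ to $\xi^{\rm up}$. Choose $\theta$ so that $\int\xi_\theta=\int\bar\xi$, and let $\sigma^j$ be the arc that starts at $\bar\pi(t_{j-1})$ and has slope $\xi_\theta$.

This arc has the same endpoints and end tangents as $\bar\pi(I_j)$. Its length is at most $\lambda/c_0$, and its headings lie in $\mathcal Z_j$ because $\sigma^*$ turns freely. At each point, $\xi_\theta$ equals $\xi_j^-$, $\xi_j^+$, or one of five affine functions with derivative $\pm\Lambda$. Since $\omega_j$ is positively homogeneous,
$$\int\omega_j\,d\sigma^j=\int_a^{a'}\omega_j\big((1,\xi_\theta(s))\big)\,ds\le\frac{\lambda\Omega_j}{c_0}+\frac5\Lambda\int_{K_j}\omega_j\big((1,\xi)\big)\,d\xi .$$
By Lemmas 3 and 5 these terms sum to at most $Ch$. By (4), the concatenation of the arcs costs at most $J^*+Ch^2$.

The concatenation is a $C^1$ path whose heading is $\Lambda$-Lipschitz, and $\Lambda\le A/2$ when $C_1$ is large. Reflection and convolution at a scale tending to zero approximate it, with converging costs, by paths in $\mathcal P_A$. ∎

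**Corollary 1.** *Let $n=2$ and assume (1). If $\beta=0$, then $\Gamma(A)=O(A^{-2})$ for every pair of endpoints. If $\beta>0$, then $\liminf A\,\Gamma(A)>0$ for some pair.*

*Proof.* The first claim is contained in Theorem 1. If $\beta>0$, there are a heading $w$ and an open ball on which $\ell(\cdot,w)>L(\cdot,w)$. Take $x_i$ at its center and $x_f:=x_i+\delta w$. For small $\delta$, optimal trajectories stay in the ball and have $T\le c_0^2$. Statement (b) would then give a time $r$ with $\ell(\rho(r),w)=\langle p(r),w\rangle\le L(\rho(r),w)$, which is impossible. ∎

## 5 Attainable rates

Call $\gamma$ *attainable* in $\mathbb R^n$ if, for some cost satisfying (1) and some endpoints, $A^\gamma\Gamma(A)$ stays between two positive constants for all large $A$.

**Theorem 3.** *The attainable exponents form the set $[2/3,1]\cup[2,\infty)$ when $n=2$, and the set $[2/3,\infty)$ when $n\ge3$.*

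*Moreover, there are $G,c>0$, depending only on $n$, with the following property. For all $A\ge1$ and $\beta_0\in[0,1]$, some $C^\infty$ cost satisfying (1) has defect at most $\beta_0$ and, for two endpoints at distance one,*
$$\Gamma(A)\ge c\big(A^{-2}+(\beta_0/A)^{2/3}\big).$$

In this section the constants $c,C$ may also depend on the exponents $s$ and $a$ introduced below. All examples use $x_f=-x_i=(1/2,0,\dots,0)$, so $\int v_1\,dt=1$ along every path. Fix a smooth probability density $\varphi$ supported in $[1/4,1/2]$, and set
$$\ell_0(v):=\int\max\{v_1,r\|v\|\}\,\varphi(r)\,dr,\qquad\phi(r):=\big(r^2-\tfrac14\big)^2,\qquad U_s(y):=\frac{|y|^s}{1+|y|^s}.$$
The function $\ell_0$ is convex, and smooth away from the origin. On $\mathcal V$ we have $\ell_0\ge\max\{v_1,1/4\}$, and $\ell_0=v_1$ when $v_1\ge1/2$. The costs below are specified on $\mathcal V$.

*Proof of Theorem 3.* Theorems 1 and 2 exclude all other exponents, so only examples are needed. We begin with two facts about zigzags.

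First, for every path in $\mathcal P_A$, every $s>0$, and every integer $1\le k\le8A$,
$$\int U_s(x_2)\,dt\ge ck^{-s}\qquad\text{or}\qquad\int\phi(v_2)\,dt\ge ck/A.\tag{6}$$
To see this, split $[0,1]\subset[0,T]$ into $k$ equal intervals. If $|v_2|\ge1/8$ throughout an interval, then $|x_2|\ge1/(32k)$ on at least half of it. Otherwise $|v_2|\le1/4$ on a subinterval of length $1/(8A)$. One of the two cases occurs at least $k/2$ times.

Second, for $k\le cA$ there is a path in $\mathcal P_A$ with
$$v_1\ge\tfrac12,\qquad|x_2|\le C/k,\qquad\int\phi(v_2)\,dt\le Ck/A,\tag{7}$$
which for $n\ge3$ also satisfies $|v_3-\phi(v_2)|\le Ck/A$. To build it, take a smooth $1/k$-periodic function $v_2:[0,1]\to[-1/2,1/2]$ of mean zero, with $|\dot v_2|\le cA$, that equals $\pm1/2$ outside a set of measure $Ck/A$. If $n\ge3$, put $v_3:=\phi(v_2)-\int_0^1\phi(v_2)$ and let later coordinates vanish. Choose $v_1>0$ so that $\|v\|=1$, and dilate the resulting curve by $1/\int_0^1v_1\in[1,2]$.

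*Exponents in $[2/3,1]$.* For $s\ge2$ and $0<\beta_0\le1$, take
$$\ell:=\ell_0(v)+\beta_0\,\phi(v_2)+U_s(x_2).\tag{8}$$
The defect is at most $\beta_0$, because $\ell_0(v)+U_s(x_2)\|v\|$ is convex in $v$. Fine zigzags with $v_2=\pm1/2$ show that $J^*=1$.

Use (6) and (7) with $k:=\lceil(A/\beta_0)^{1/(s+1)}\rceil$. For $\beta_0=1$ this gives the exponent $s/(s+1)$, which covers $[2/3,1)$. For $s=2$, $A\ge1$ and $\beta_0\ge A^{-2}$ we have $k\le8A$, so (6) gives
$$\Gamma(A)\ge c(\beta_0/A)^{2/3}.\tag{9}$$
Deleting $U_s$ from (8) gives the exponent $1$. Indeed, $v_2$ must vanish at some time, which costs $c/A$, and (7) with $k=1$ gives the matching upper bound.

*Exponents in $(1,2)$, for $n\ge3$.* For $s>2$, take
$$\ell:=\ell_0(v)+|v_3-\phi(v_2)|^s+U_2(x_2).$$
Again $J^*=1$. A path of cost at most $2$ has length at most $8$, and $\int v_3\,dt=0$. By Jensen's inequality,
$$J-1\ge8^{1-s}\Big(\int\phi(v_2)\,dt\Big)^s+\int U_2(x_2)\,dt .$$
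Thus (6) and (7) place $\Gamma(A)$ between $c\min\{(k/A)^s,k^{-2}\}$ and $C\big((k/A)^s+k^{-2}\big)$. With $k:=\lceil A^{s/(s+2)}\rceil$ we obtain the exponent $2s/(s+2)$. For $s=4$ the cost is $C^\infty$ and the exponent is $4/3$. In this example a turn is free if the vehicle climbs during it, but the accumulated height must be given back.

*Exponents in $[2,\infty)$.* Let $0\le a<1$ and $f(x_1):=\frac1{100}\sin x_1$, and take
$$\ell:=\ell_0(v)+\Phi(v)-f(x_1)v_2 .$$
Here $\Phi:=0$ if $a=0$. Otherwise $\Phi:=q^{-1}|v_2|^q\ell_0(v)^{1-q}$, with $q:=1+1/a>2$. Define
$$\kappa(x_1):=\max_{v\in\mathcal V,\ v_1\ge1/8}\frac{v_1-\ell(x,v)}{v_1},\qquad F(x,v):=\ell(x,v)-(1-\kappa(x_1))v_1 .$$
Testing the heading in the $(x_1,x_2)$-plane with $v_2=\frac12\operatorname{sign}(f)|f|^a$ gives $\frac14|f|^{1+a}\le\kappa$, and clearly $\kappa\le8|f|$. It follows that
$$F\ge0,\qquad F\ge\kappa v_1-fv_2,\qquad F\ge c\ \text{ when }v_1\le3/16 .$$

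The integral of $(1-\kappa)v_1$ is the same for all paths. The integral of $F$ can be made arbitrarily small by polygons that follow maximizing headings, using $(v_1,-v_2,\dots,-v_n)$ at $-x_1$ when $v$ is used at $x_1$. Hence $J-J^*=\int F\,dt$.

Let $A\ge1$, and let a path in $\mathcal P_A$ cross $x_1=0$ at time $t_0$ with heading $v^0$. Put $\tau:=\eta A^{-1/(1-a)}$, with $\eta\le1/32$ small. For $|t-t_0|\le\tau$, the heading differs from $v^0$ by at most $A\tau=\eta^{1-a}\tau^a\le\eta$.

If $v_1^0\le5/32$, then $\int F\ge c\tau$. Otherwise $v_1\ge1/8$ on this interval, so $f$ has the sign of $t-t_0$ and is comparable to it. On the side of $t_0$ where $fv_2^0\le0$, and for $\tau/2\le|t-t_0|\le\tau$,
$$F\ge|f|\big(c\tau^a-\eta^{1-a}\tau^a\big)\ge c'\tau^{1+a}.$$
In both cases,
$$\Gamma(A)\ge cA^{-(2+a)/(1-a)}.\tag{10}$$

For $a=0$ the cost is smooth and convex, so Theorem 1 gives the matching upper bound. For $a>0$, Young's inequality gives $\kappa=|f|^{1+a}/(1+a)$, with $F=0$ at the planar heading of slope $\operatorname{sign}(f)|f|^a$. Follow this slope, but interpolate it linearly on $|x_1|\le\tau'$. The resulting slope is odd and $C\tau'^{\,a-1}$-Lipschitz, and $\int F\le C\tau'^{\,2+a}$. Taking $\tau':=CA^{-1/(1-a)}$ and smoothing as in Section 4 matches (10).

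The last assertion of the theorem follows from (9) when $\beta_0\ge A^{-2}$, and from (10) with $a=0$ otherwise. ∎

## 6 Groups of UAVs with a bounded turning rate

In the risk model of [10], $m$ vehicles share one path $\rho$, and the $j$th survives with probability $e^{-J_j[\rho]}$, where $J_j$ is the cost for a weighting $\ell_j$. The planner maximizes $P[\rho]:=\sum_j\alpha_je^{-J_j[\rho]}$, with $\alpha_j>0$ and $\sum_j\alpha_j=1$.

**Corollary 2.** *If every $\ell_j$ satisfies (1) and has defect at most $\beta$, then*
$$\sup_{\mathcal P}P-\sup_{\mathcal P_A}P\le C\big(A^{-2}+(\beta/A)^{2/3}\big),$$
*with $C$ independent of $m$.*

*Proof.* Given $\rho\in\mathcal P$, put $w_j:=\alpha_je^{-J_j[\rho]}$, so that $\sum_jw_j\le1$. Convexity of the exponential gives $P[\rho]-P[\rho']\le\sum_jw_j(J_j[\rho']-J_j[\rho])$ for every $\rho'$. The weighting $\sum_jw_j\ell_j/\sum_jw_j$ satisfies (1) and has defect at most $\beta$. Apply Theorem 1 to it. ∎

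## 7 Conclusion

Under (1) and without obstacles, a curvature bound $A$ costs $O(A^{-2/3})$ in general and $O(A^{-2})$ for convex cost-weightings. Both rates are sharp. In the plane no exponent strictly between $1$ and $2$ occurs, whereas in higher dimensions all of them do.

A boundary that constrains the optimal path changes the answer. In the half-space $x_2\ge0$, for the cost $\ell_0(v)+\phi(v_2)+U_1(x_2)$, we still have $J^*=1$, and (6) gives a price of at least $cA^{-1/2}$. We have not determined the attainable exponents in regions with boundary.

## Appendix

The time marginal of an optimal $\sigma^*$ is Lebesgue measure. Hence $\Sigma$ has points over every time, and each point of $\Sigma$ is a limit of points of $\Sigma$ over other times.

*Proof of Lemma 1.* Cut a relaxed path into time intervals of length $\eta$. On an interval whose trajectory starts at $y$, the vector $\int(v,\ell(y,v))\,d\sigma$ is a finite nonnegative combination of vectors $(v,\ell(y,v))$. This gives a polygon with the same displacement whose cost differs by $O(\eta^2)$. Letting $\eta\to0$ shows that $J[\sigma]\ge J^*$.

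Minimizing sequences in $\mathcal P$ have bounded lengths. Along a subsequence, the measures $\delta_{\dot\rho(t)}\,dt$ converge weakly and the trajectories converge uniformly. Any such limit is optimal, and $T/G\le J^*\le GD$.

Let $\sigma$ be another relaxed path on $[0,T]$. Differentiating $J[\sigma^*+\epsilon(\sigma-\sigma^*)]$ at $\epsilon=0$ gives $\int\psi\,d(\sigma-\sigma^*)\ge0$, where
$$\psi(t,v):=\ell(\rho(t),v)+\Big\langle v,\int_{s>t}\nabla_x\ell\,d\sigma^*\Big\rangle .$$
The function $y\mapsto\inf\{\int\psi\,d\sigma:\sigma\ge0,\ \int v\,d\sigma=y\}$ is convex, never $+\infty$, and finite at $x_f-x_i$. It is therefore finite everywhere and has a subgradient $p_T$ at that point.

Put $p(t):=p_T-\int_{s>t}\nabla_x\ell\,d\sigma^*$. Then $\sigma^*$ minimizes $\int g\,d\sigma$ over all $\sigma\ge0$. Since $g$ is continuous, $g\ge0$ everywhere and $g=0$ on $\Sigma$.

A zero of $g(t,\cdot)$ is a minimum, which gives $p(t)=\nabla_v\ell$. Also $\|p\|\le G$, because $g\ge0$, and $\|\dot p\|\le G$. At a zero we thus have $\langle p(s),v\rangle\ge1/G-G|s-t|$, and (2) follows. ∎

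*Proof of Lemma 2.* Let $\zeta$ be a bounded function with $\int\zeta v\,d\sigma^*=0$. For small $|\eta|$, the measure $(1+\eta\zeta)\sigma^*$ is a relaxed path. Its trajectory is $\rho+\eta y$, where $y(t):=\int_{s\le t}\zeta v\,d\sigma^*$. The second derivative of its cost at $\eta=0$ is nonnegative:
$$0\le\int\big(2\zeta\langle\nabla_x\ell,y\rangle+\langle\nabla_x^2\ell\,y,y\rangle\big)\,d\sigma^*=2\iint_{s<t}\zeta(s,v)\,\zeta(t,w)\,\langle v,b(t,w)\rangle\,d\sigma^*d\sigma^* .$$
The constraint on $\zeta$ has codimension at most $n$. So this quadratic form has at most $n$ negative eigenvalues on any finite-dimensional space of bounded functions.

Apply this to the normalized indicators of shrinking neighborhoods of the points $(s_j,v_j)$. In the limit, the symmetric matrix with entries $\langle v_l,b(s_j,v_j)\rangle$, $l\le j$, has at most $n$ negative eigenvalues.

Now put $b_j:=b(s_j,v_j)+\eta(k+1-j)v_j$ with $\eta>0$, and let $H$ be the symmetric matrix with $H_{lj}:=\langle v_l,b_j\rangle$ for $l\le j$. The perturbation adds the positive definite form $\eta\sum_j\|\sum_{l\le j}\zeta_lv_l\|^2$. Hence $H$ still has at most $n$ negative eigenvalues, and its principal minors are nonzero for all but finitely many $\eta$. Choose such an $\eta$ with $\eta k^2\le\epsilon$.

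Starting from $S_{k+1}:=0$, define
$$e_j:=b_j-S_{j+1}v_j,\qquad d_j:=\langle v_j,e_j\rangle,\qquad S_j:=S_{j+1}+e_je_j^\top/d_j .$$
By induction, eliminating the indices $k,\dots,j+1$ from $H$ leaves the Schur complement with entries $\langle v_l,b_{l'}-S_{j+1}v_{l'}\rangle$, $l\le l'\le j$. Thus the $d_j$ are the pivots of $H$. They are nonzero, and at most $n$ of them are negative. Also $S_jv_j=b_j$.

Let $\theta_j:=\operatorname{tr}\arctan S_j-\operatorname{tr}\arctan S_{j+1}$. If $d_j>0$ then $\theta_j\ge0$. If $d_j<0$, interlacing of eigenvalues gives $-\pi<\theta_j\le0$. Since $\sum_j\theta_j<\pi n/2$,
$$\sum_j|\theta_j|\le\pi n/2+2\pi n\le8n .$$

The matrices $Q_j:=I+2\mathrm iR_j=(S_j+\mathrm iI)(S_j-\mathrm iI)^{-1}$ are unitary, and $Q_j-Q_{j+1}$ has rank one. The only nontrivial eigenvalue of $Q_jQ_{j+1}^{-1}$ is therefore its determinant, $e^{-2\mathrm i\theta_j}$. Consequently $\|R_j-R_{j+1}\|=|\sin\theta_j|\le|\theta_j|$. ∎

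*Proof of Lemma 3.* In Lemma 2, write $b_j:=S_jv_j$ and $y_j:=b_j-\mathrm iv_j$, so that $v_j=R_jy_j$. The $R_j$ are complex symmetric, and therefore
$$\langle b_{j+1},v_j\rangle-\langle b_j,v_{j+1}\rangle=y_{j+1}^\top(R_j-R_{j+1})y_j .$$
Letting $\epsilon\to0$, we conclude that every chain in $\Sigma$ with increasing times satisfies
$$\sum_j\big|\langle b(s_{j+1},v_{j+1}),v_j\rangle-\langle b(s_j,v_j),v_{j+1}\rangle\big|\le C.\tag{11}$$

The matrix $W$ is symmetric and Lipschitz. So for $s,t\in I_j^+$, the quantity $\langle b(t,w),v\rangle-\langle b(s,v),w\rangle$ differs from $B_{t_j}(v,w)$ by at most $C\lambda$. The intervals $I_j^+$ with $j$ in one residue class modulo $4$ are disjoint. Over each of them choose two points of $\Sigma$ that attain $\Omega_j$, and separate their times by an arbitrarily small perturbation within $\Sigma$. Then (11) gives $\sum_j\Omega_j\le C+CN\lambda\le C$.

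For (4) we need two pointwise estimates. Since $\partial_tg(t,z)=\int B_t(w,z)\,d\sigma_t^*(w)$ almost everywhere,
$$0\le g(t_j,z)\le C\lambda\,(\omega_j(z)+\lambda),\qquad z\in\mathcal Z_j.\tag{12}$$
Next, write $z,z'\in\mathcal Z_j$ as $\sum\alpha_lw_l$ and $\sum\alpha'_lw_l$, with $w_l\in\mathcal V_j$ and nonnegative coefficients. By (2), each set of coefficients sums to at most $1/c_0$. With $B:=B_{t_j}$, direct expansion gives
$$B(z,z')=\sum_l\alpha_lB(w_l,z')+\sum_l\alpha'_lB(z,w_l)-\sum_{l,l'}\alpha_l\alpha'_{l'}B(w_l,w_{l'}).$$
Hence
$$|B_{t_j}(z,z')|\le C\big(\omega_j(z)+\omega_j(z')+\Omega_j\big).\tag{13}$$

Let $\sigma$ be a generalized path of mass at most $C\lambda$ that starts and ends at $\rho(t_j)$ and has headings in $\mathcal Z_j$. Expand $\ell$ to first order in $x$ at $\rho(t_j)$ and use $\int v\,d\sigma=0$. This gives
$$J[\sigma]=\int g(t_j,v)\,d\sigma+\frac12\iint_{s<t}B_{t_j}(v,w)\,d\sigma(s,v)\,d\sigma(t,w)+O(\lambda^3).$$
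By (12) and (13),
$$|J[\sigma]|\le C\lambda\int\omega_j\,d|\sigma|+C\lambda^2\Omega_j+C\lambda^3.\tag{14}$$

For $0<j<N$, the vector $\bar\pi(t_j)-\rho(t_j)$ is a signed combination of headings of $\pi$ on $I_j\cup I_{j+1}$, with total weight at most $h$. So there is a generalized path $\chi_j$ from $\rho(t_j)$ to $\bar\pi(t_j)$, with mass at most $h$ and headings in $\mathcal V_j\cap\mathcal V_{j+1}$. Put $\chi_0=\chi_N=0$.

Apply (14) to the loop formed by the reverse of $\sigma^*$ on $I_j$, then $\chi_{j-1}$, then $\sigma^j$, then the reverse of $\chi_j$. On all parts other than $\sigma^j$ we have $\omega_j\le\Omega_j$. In the sum over $j$ the costs of the $\chi_j$ cancel, leaving $\sum_jJ[\sigma^j]-J^*$. This proves (4). ∎

*Proof of Lemma 4.* Choose $A_k\to\infty$ and $\rho_k\in\mathcal P_{A_k}$, of lengths $T_k$, with $A_k(J[\rho_k]-J^*)\to0$. Along a subsequence they converge to an optimal relaxed path $\sigma^*$. We claim that, along any further subsequence,
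$$r_k\to r\quad\text{and}\quad\dot\rho_k(r_k)\to z\qquad\Longrightarrow\qquad g(r,z)=0.\tag{15}$$

Otherwise, there are $\eta,\gamma>0$ with $g(r,v)\ge2\gamma$ for $\|v-z\|\le2\eta$. Let $Y_k\subset[0,T_k]$ be an interval of length $\delta:=\eta/A_k$ containing $r_k$, and put $\Delta:=\int_{Y_k}\dot\rho_k$. Delete the arc over $Y_k$, and add $\Delta/(T_k-\delta)$ to the velocity elsewhere. The endpoints do not change, and the cost changes by
$$-\int_{Y_k}\ell(\rho_k,\dot\rho_k)\,dt+\langle p_k,\Delta\rangle+O(\delta^2),$$
where
$$p_k:=\int_0^{T_k}\Big(\frac{\nabla_v\ell}{T_k}+\Big(\frac t{T_k}-\mathbf 1_{t>r_k}\Big)\nabla_x\ell\Big)\,dt$$
and the gradients are evaluated along $\rho_k$. By weak convergence and Lemma 1,
$$p_k\to\int_0^T\Big(\frac pT+\Big(\frac tT-\mathbf 1_{t>r}\Big)\dot p\Big)\,dt=p(r).$$
The change in cost is thus $-\int_{Y_k}g(r,\dot\rho_k)\,dt+o(\delta)\le-\gamma\delta$. Hence $J[\rho_k]-J^*\ge\gamma\eta/A_k$, a contradiction. This proves (15).

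Now let $(s,v),(t,w)\in\Sigma$ with $0\le t-s\le c_0$. These points are limits of points $(s_k,\dot\rho_k(s_k))$ and $(s_k',\dot\rho_k(s_k'))$. By (15) and (2), for large $k$ the heading of $\rho_k$ stays in the half-circle $\langle p(s),\cdot\rangle>0$ between $s_k$ and $s'_k$. It must therefore pass through any given heading $z$ strictly between $v$ and $w$. By (15), $g(r,z)=0$ for some $r\in[s,t]$.

The same conclusion then holds with $\Sigma$ replaced by the closed set $\hat\Sigma$, obtained by filling in, over each time, the arc between the extreme headings of $\Sigma$. In particular $g=0$ on $\hat\Sigma$.

For almost every $t$, the velocity $\dot\rho(t)$ has norm at least $c_0$ and its direction lies in $\hat\Sigma$. Therefore
$$\int\ell(\rho,\dot\rho)\,dt=\int\langle p,\dot\rho\rangle\,dt=J^* .$$
So the arclength parametrization of $\rho$ is an ordinary optimal relaxed path. Up to the change of time, its support lies in $\hat\Sigma$ and it has the same $p=\nabla_v\ell(\rho,\dot\rho)$. An arc of length $c_0^2$ takes at most time $c_0$ in the old parametrization, so the new path turns freely. ∎

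**Proposition 1.** *Let $n=2$ and let $\sigma^*$ be optimal. There is a right-continuous function $S$ on $[0,T]$, with values in the real symmetric matrices and with supremum norm and total variation at most $C$, such that every $(t,v)\in\Sigma$ satisfies*
$$S(t^+)v=\nabla_x\ell(\rho(t),v)\qquad\text{or}\qquad S(t^-)v=\nabla_x\ell(\rho(t),v).$$

*Proof.* Take a chain and matrices as in Lemma 2, with $\epsilon\le1$. Put $b_j:=S_jv_j$ and $y_j:=b_j-\mathrm iv_j$, and let $\Delta$ denote the increment from $j$ to $j+1$. By (1) and (2), there are $\delta_j\ge0$ with $\sum_j\delta_j\le C$ and
$$\|\Delta b\|\le C\|\Delta v\|+\delta_j,\qquad\|\Delta v\|\le C|\det(v_j,\Delta v)|+\delta_j .$$

Suppose that $\|S_j\|\ge M\ge1$, and let $e$ be a unit eigenvector for an eigenvalue of modulus at least $M$. Then $|\langle e,v_j\rangle|\le C/M$. From $\Delta v=R_j\Delta y+(\Delta R)y_{j+1}$ we also get
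$$|\langle e,\Delta v\rangle|\le\|\Delta y\|/M+C\|\Delta R\| .$$
In the plane, $|\det(v_j,\Delta v)|\le|\langle e,v_j\rangle|\,\|\Delta v\|+|\langle e,\Delta v\rangle|$. For a large enough constant $M$, these inequalities yield
$$\|S_j\|\ge M\quad\Longrightarrow\quad\|\Delta v\|+\|\Delta b\|\le C(\|\Delta R\|+\delta_j).\tag{16}$$

Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,M]$ and to $0$ on $[2M,\infty)$. Both $\chi(\|S\|)$ and $\chi(\|S\|)S$ are bounded Lipschitz functions of $R=(S-\mathrm iI)^{-1}$. Indeed, the least singular value of $R$ is $(1+\|S\|^2)^{-1/2}$, and inversion is Lipschitz where this value is bounded below. Define
$$\tilde S_j:=\chi(\|S_j\|)S_j+\big(1-\chi(\|S_j\|)\big)\big(v_jb_j^\top+b_jv_j^\top-\langle v_j,b_j\rangle v_jv_j^\top\big).$$
These matrices are symmetric and bounded, and $\tilde S_jv_j=b_j$. By (16), $\sum_j\|\Delta\tilde S\|\le C$.

Let $\epsilon\to0$ along a subsequence and subtract $W(s_j)$. We obtain a step function $S$, with norm and variation at most $C$, such that $S(s_j)v_j=\nabla_x\ell(\rho(s_j),v_j)$ for all $j$.

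Apply this to the initial segments of a dense sequence in $\Sigma$ with pairwise distinct times. Helly's selection theorem gives one function that works for the whole sequence. Every point of $\Sigma$ is approached by the sequence from earlier or from later times, so the right-continuous version has the stated property. ∎

*Proof of Lemma 5.* With $S$ from Proposition 1, put
$$u(t,z):=\nabla_x\ell(\rho(t),z)-S(t)z,\qquad\mu:=dt+\|dS\| .$$
The measure $\mu$ has total mass at most $C$. For $\|z\|\le C$, the values and one-sided limits of $u(\cdot,z)$ on a closed interval $Y$ differ by at most $C\mu(Y)$. By the symmetry of $S$,
$$B_t(w,z)=\langle u(t,z),w\rangle-\langle u(t,w),z\rangle,\qquad\partial_tg(t,z)=\langle u(t,z),\dot\rho(t)\rangle\ \text{ a.e.}\tag{17}$$

Fix a level $\xi$ with $|\xi|\le1/c_0$, and write $z:=(1,\xi)$ and $u(t):=u(t,z)$. Let $E^+$ and $E^-$ be the sets of times in $E$ over which $\Sigma$ has a heading of slope $\ge\xi$ and $\le\xi$, respectively. They are closed and cover $E$. Put $X:=E^+\cap E^-$.

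Since $\sigma^*$ turns freely, $g(\cdot,z)=0$ on $X$. On each component of $E\setminus X$ the slope stays on one side of $\xi$. If $\xi\in K_j$, then by connectedness $I_j^+$ contains a point $r_j\in X$. Proposition 1 and (17) then give
$$\omega_j(z)\le\|u(r_j)\|+C\mu(I_j^+).\tag{18}$$
It remains to sum $\|u\|$ over points of $X$.

*Step 1: the points of $X$.* Let $r\in X$ be interior to $E$. Call $r$ *null* if $u(r^+)=0$ or $u(r^-)=0$. Call it an *upward corner at level $\xi$* if, for some $\delta>0$, the slope of $\dot\rho$ is at most $\xi-\delta$ a.e. on $(r-\delta,r)$ and at least $\xi+\delta$ a.e. on $(r,r+\delta)$. Downward corners are defined symmetrically.

We show that a point $r$ that is not null is a corner and is isolated in $X$. By Proposition 1, $\Sigma$ has no heading of slope $\xi$ over $r$. So near $r$ all its slopes avoid some interval $(\xi-\delta,\xi+\delta)$.

Suppose that points $r'\in X$ decrease to $r$. Let $Y^+$ and $Y^-$ be the sets of times in $(r,r')$ at which the slope of $\dot\rho$ is above and below $\xi$. Both have positive measure, because $(r,r')$ meets $X$. The derivative $\partial_tg(\cdot,z)$ vanishes a.e. on $X$ and has integral zero over each component of $(r,r')\setminus X$. Hence
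$$\int_{Y^+}\langle u,\dot\rho\rangle\,dt=\int_{Y^-}\langle u,\dot\rho\rangle\,dt=0 .$$
Divide by $|Y^\pm|$ and let $r'\to r$ along a subsequence. Then $u(r^+)$ is orthogonal to two nonzero vectors, of slopes at least $\xi+\delta$ and at most $\xi-\delta$. So $r$ is null, a contradiction. The same argument applies from the left.

Thus $r$ is isolated in $X$, and on each side of $r$ the slope stays on one side of $\xi$. The two sides are opposite because $r\in X$. So $r$ is a corner.

*Step 2: the sign of $u$ at a corner.* The levels at which $r$ is a corner form an open interval $O_r$. Define
$$\mu_\xi:=\mu+\sum_{r:\ \xi\in O_r}\frac{\mu(\{r\})}{|O_r|}\,\delta_r ,$$
where only the atoms of $\mu$ contribute to the sum. Then
$$\int_{|\xi|\le1/c_0}\mu_\xi(E)\,d\xi\le C.\tag{19}$$

At a corner $r$, the function $g(\cdot,z)$ has a minimum. Average (17) over short intervals on either side of $r$ and pass to a limit. This gives slopes $\alpha^-,\alpha^+\in[-1/c_0,1/c_0]$ with
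$$\langle u(r^-),(1,\alpha^-)\rangle\le0\le\langle u(r^+),(1,\alpha^+)\rangle .$$
At an upward corner $\alpha^+-\alpha^-\ge|O_r|$, and at a downward corner $\alpha^--\alpha^+\ge|O_r|$. Writing $u=(u_1,u_2)$, we deduce that
$$u_2(r)\ge-C\mu_\xi(\{r\})\ \text{ if upward},\qquad u_2(r)\le C\mu_\xi(\{r\})\ \text{ if downward}.\tag{20}$$
In both cases, $|u_1(r)|\le C\big(|u_2(r)|+\mu(\{r\})\big)$.

*Step 3: summation.* Let $r<r'$ be points of $X$ interior to $E$. We claim that
$$\|u(r)\|\le C\mu_\xi([r,r']).\tag{21}$$
This is immediate if $[r,r']$ contains a null point. Otherwise, by Step 1, $r$ and the next point of $X$ are corners of opposite types. The values of $u_2$ at these two corners differ by at most $C\mu([r,r'])$, so (20) gives (21).

Each time belongs to at most four of the intervals $I_j^+$. Apply (21) to consecutive distinct points among the $r_j$, and use $\|u\|\le C$ at the last interior one and at the endpoints of $E$. Together with (18), this gives
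$$\sum_{j:\ I_j^+\subset E,\ \xi\in K_j}\omega_j\big((1,\xi)\big)\le C\big(1+\mu_\xi(E)\big).$$
Integrating in $\xi$ and using (19) completes the proof. ∎
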